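# On the number of model runs needed for the dependent sensitivity indices of all subsets of inputs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many model runs are needed to estimate the first-order sensitivity indices of all $2^d$ subsets of $d$ dependent inputs within $\varepsilon$. Dependence is measured by the smallest $\kappa$ such that, for every model, the total effect of any group of inputs is at most $\kappa$ times the sum of the total effects of its members. For real-valued models of bounded kurtosis, $\kappa\ge2$ and $2^{-d}\le\varepsilon\le1/200$, we prove that the logarithm of the worst-case number of runs is of order
$$\min\{d,\ \sqrt{\kappa d}\,\log(1/\varepsilon)\}.$$
The upper bound uses a non-adaptive design and extends to multivariate and functional outputs. The lower bound applies to all adaptive procedures, and it uses jointly Gaussian vector-valued inputs of large dimension. Without any restriction on the dependence, at least $\binom d{\lfloor d/2\rfloor}$ runs are needed in the worst case. At fixed accuracy, for continuous margins and correlation matrices of bounded condition number, $e^{O(\sqrt d)}$ runs suffice for Gaussian copulas and $e^{O(d^{2/3}\log d)}$ runs for Student copulas.

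**Keywords and phrases:** Adaptive designs, Approximate tensorization of variance, Copulas, Dependent generalized sensitivity indices, Minimax lower bounds.

## 1. Introduction

The effect of a group of inputs on a model cannot be recovered from the effects of its members, so a complete sensitivity analysis involves $2^d$ indices. As model runs are expensive, a basic question is how many runs such an analysis requires when the inputs are dependent.

The Monte Carlo estimators of [16, 18, 20] spend new runs on each subset. Lamboni ([17]) organized the computation for all subsets by means of equivalent representations of the model, which are built from orderings of the inputs. He showed that a block of $d$ dependent inputs requires $\binom d{\lfloor d/2\rfloor}$ such representations. This count concerns one method, and it is the same for weak and for strong dependence. Nearest-neighbor estimators ([4]) reuse one sample for all subsets, but their rates need regularity and deteriorate with the dimension. Shapley effects can be estimated by sampling subsets ([11, 24]), which does not give the individual indices.

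The closest subexponential results concern independent variables. Linial and Nisan ([19]) used Chebyshev polynomials to truncate the inclusion-exclusion formula at order $\sqrt d$. For estimating the distance from a function on the uniform cube to the functions of $k$ variables, $2^{\tilde O(\sqrt k)}$ queries suffice at fixed accuracy ([13, 21]). This is optimal for non-adaptive methods ([21]), while adaptivity lowers the exponent to $k^{1/3}$ ([7]). The adaptive lower bound of [6] is only polynomial at fixed accuracy. These algorithms rely on the commutation of conditional expectations, which fails under dependence.

In this paper, we determine the worst-case cost under dependence, up to a constant factor in the exponent (Theorem 1). For bounded kurtosis, a fixed small accuracy and a fixed bound $\kappa>1$ on the dependence, the cost is $e^{\Theta(\sqrt d)}$. Thus, one design of subexponential size serves all subsets, and adaptivity cannot lower the exponent $1/2$, however close $\kappa$ is to one. As $\kappa$ grows to order $d$, the cost becomes exponential. Without any bound on $\kappa$, the count of [17] is a lower bound on the number of runs of every procedure.

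Section 2 defines the indices and states the main theorem. Section 3 gives the estimators, and Section 4 the lower bounds. Gaussian and Student copulas are treated in Section 5, and Section 6 concludes. The proofs are in the appendices.

### General notation

We write $\mathbf X=(X_1,\dots,X_d)$ with $d\ge2$, where each $X_j$ is a scalar or a finite-dimensional vector. For $u\subseteq\{1,\dots,d\}$, we set $\mathbf X_u=(X_j,\,j\in u)$, and $\sim\! u$ is the complement of $u$. The operator $P_ug=\mathbb E[g(\mathbf X)\mid\mathbf X_u]$ acts on the space $L^2$ of the law of $\mathbf X$. We use $\mathbb V$ for variances and covariance operators, $\preceq$ for the Loewner order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert-Schmidt) norm. We put $|A|_1=|\mathrm{Tr}(A)|$ and $|A|_2=\|A\|_F$. The letter $C$ denotes absolute constants.

## 2. Dependent sensitivity indices and their cost

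### 2.1. Indices

Let $f$ be a deterministic model with values in a separable Hilbert space $\mathbb H$, which covers multivariate and functional outputs. Put $\Sigma=\mathbb V[f(\mathbf X)]$ and $\Sigma_u=\mathbb V[\mathbb E[f(\mathbf X)\mid\mathbf X_u]]$. For $p\in\{1,2\}$ and a known $\beta\ge2$, we assume that

(A1): $0<|\Sigma|_p<\infty$ and $\mathbb E\|f(\mathbf X)-\mathbb Ef(\mathbf X)\|_{\mathbb H}^4\le\beta|\Sigma|_p^2$.

For real outputs, (A1) says that the kurtosis is at most $\beta$.

**Definition 1** The first-order and residual indices of $\mathbf X_u$ are
$$dGSI^p_u=\frac{|\Sigma_u|_p}{|\Sigma|_p},\qquad rGSI^p_u=\frac{|\Sigma-\Sigma_u|_p}{|\Sigma|_p}.$$

The indices $dGSI^1_u$ and $dGSI^2_u$ are the first-order dependent generalized sensitivity indices (dGSIs) of the first and second types in [17]. For real outputs, both equal the closed Sobol' index $dS_u$. The residual index $1-dS_u$ is then the total index of $\mathbf X_{\sim u}$ in the sense of [16].

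### 2.2. Strength of the dependence

**Definition 2** Let $\kappa_u\in[1,\infty]$ be the smallest constant such that
$$\mathbb E\,\mathbb V[g\mid\mathbf X_u]\le\kappa_u\sum_{j\notin u}\mathbb E\,\mathbb V[g\mid\mathbf X_{\sim j}]\qquad\text{for all }g\in L^2, \tag{1}$$
and let $\kappa(\mathbf X)=\max_u\kappa_u$.

Inequality (1) says that the total indices of [16] are subadditive up to the factor $\kappa_u$. It is the approximate tensorization of variance for the conditional laws given $\mathbf X_u$, and it is equivalent to a spectral gap for their Gibbs samplers ([8]). See [10] for another link between spectral gaps and explained variances. Independent inputs have $\kappa(\mathbf X)=1$ by the Efron-Stein inequality. The Gaussian case is essentially known ([1, 23]).

**Lemma 1** Let $\mathbf X$ be Gaussian with precision matrix $Q\succeq aI$, where $a>0$, and with diagonal blocks $Q_{jj}\preceq bI$. Then $\kappa(\mathbf X)\le b/a$.

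**Proof.** See Appendix A. □

### 2.3. Main result

A *procedure with $N$ runs* knows the law of $\mathbf X$. It selects $N$ points one after another, possibly at random and in view of the previous outputs. It observes $f$ exactly at these points and returns estimates $\widehat{dS}_u$. It is *$\varepsilon$-accurate* if, for every real-valued $f$ satisfying (A1),
$$\mathbb P\Big(\max_u|\widehat{dS}_u-dS_u|\le\varepsilon\Big)\ge2/3 .$$
Let $N(d,\kappa,\varepsilon)$ be the smallest integer $N\ge2$ such that every law with $\kappa(\mathbf X)\le\kappa$ admits an $\varepsilon$-accurate procedure with $N$ runs.

**Theorem 1** Let $0<\varepsilon\le1/200$.

(i) For $1<\kappa<\infty$,
$$\frac1{10}\exp\Big(\frac{\min\{d,\sqrt{(\kappa-1)d}\,\log(1/\varepsilon)\}}{250}\Big)\le N(d,\kappa,\varepsilon)\le\frac{C\beta d}{\varepsilon^2}\min\Big\{2^d,\Big(\frac8\varepsilon\Big)^{3\sqrt{\kappa d}}\Big\}.$$
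In particular, if $\kappa\ge2$ and $\varepsilon\ge2^{-d}$, then, with constants depending only on $\beta$,
$$\log N(d,\kappa,\varepsilon)\asymp\min\{d,\sqrt{\kappa d}\,\log(1/\varepsilon)\}.$$

(ii) For $d\ge3$ and unrestricted dependence,
$$\binom d{\lfloor d/2\rfloor}\le N(d,\infty,\varepsilon)\le C\beta d\,2^d\varepsilon^{-2}.$$

**Proof.** See Appendix H. □

## 3. Estimators of all the indices from one design

Fix $\kappa\ge1$ and $0<\varepsilon\le1/2$. Consider the lazy Gibbs sampler that keeps $\mathbf X_u$ frozen,
$$G_u=\frac1d\Big(|u|\,I+\sum_{j\notin u}P_{\sim j}\Big).$$
Its powers converge to $P_u$ in about $\kappa_ud$ steps. A Chebyshev polynomial reduces this number to its square root, as in [19] and in the approximate ground-space projections of [2].

**Lemma 2** Let $k=\lceil\frac12\sqrt{\kappa d}\log(8/\varepsilon)\rceil$. There is an explicit polynomial $q(x)=\sum_{t=0}^kc_tx^t$ such that $q(1)=1$, $\sum_t|c_t|2^{t/2}\le14^k$, and
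$$\|q(G_u)-P_u\|\le\varepsilon/4\qquad\text{whenever }\kappa_u\le\kappa .$$

**Proof.** See Appendix B. □

The same $q$ works for all these subsets. Moreover, the powers of every $G_u$ are obtained by reweighting one Gibbs trajectory of length $k$, at a cost in variance that is exponential in $k$ only.

**Algorithm 1.** For $0<\delta<1$, put $m=\lceil128\beta\,196^k(4/\varepsilon)^2\rceil$ and $M=\lceil8\log(2^{d+1}/\delta)\rceil$.

1. Draw two independent copies $\mathbf X^{(0)},\mathbf X'$ of $\mathbf X$. For $t=1,\dots,k$, draw a uniform index $J_t$ and a fair bit $B_t$. If $B_t=1$, obtain $\mathbf X^{(t)}$ from $\mathbf X^{(t-1)}$ by redrawing input $J_t$ from its conditional law given the others. Otherwise, set $\mathbf X^{(t)}=\mathbf X^{(t-1)}$.

2. Run the model at these $k+2$ points, and form
$$D_t=\tfrac12\big(f(\mathbf X^{(0)})-f(\mathbf X^{(t)})\big)^{\otimes2},\qquad D'=\tfrac12\big(f(\mathbf X^{(0)})-f(\mathbf X')\big)^{\otimes2}.$$

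3. For any $u$, set
$$w_{u,t}=\prod_{s=1}^t2\cdot\mathbb 1\{B_s=\mathbb 1\{J_s\notin u\}\},\qquad Z_u=\sum_{t=1}^kc_t\,w_{u,t}\,D_t .$$

4. Average $D'$ and $Z_u$ over $m$ independent repetitions. Estimate $dGSI_u^p$ by $|\bar D'-\bar Z_u|_p/|\bar D'|_p$ and $rGSI^p_u$ by $|\bar Z_u|_p/|\bar D'|_p$. Use zero if the denominator vanishes.

5. Return the medians over $M$ independent repetitions of Steps 1-4.

The design points do not depend on $u$ or on $f$. Any index can therefore be computed later from the stored runs.

**Theorem 2** Assume (A1).

(i) Algorithm 1 uses at most
$$C\beta\,(d+\log(1/\delta))\,\varepsilon^{-2}\,(8/\varepsilon)^{3\sqrt{\kappa d}} \tag{2}$$
runs. With probability at least $1-\delta$, it estimates $dGSI^p_u$ and $rGSI^p_u$ within $\varepsilon$ simultaneously for all $u$ with $\kappa_u\le\kappa$.

(ii) For any law and any family $\mathcal U$ of subsets, conditional resampling gives the same guarantee for all $u\in\mathcal U$ with $C\beta(d+\log(1/\delta))\varepsilon^{-2}|\mathcal U|$ runs.

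**Proof.** See Appendix C. □

## 4. Lower bounds for adaptive procedures

Outputs are real in this section.

### 4.1. Gaussian inputs under a noisy constraint

We condition independent Gaussian vectors on a noisy linear constraint. The covariance explained by a subset is then governed by the inverse of a matrix that is affine in the indicator of that subset. The next lemma makes one entry of such an inverse compute a parity, in the spirit of span programs ([22]). Matrices are indexed by $\{0,1\}^n$, with opposite corners $\mathbf 0$ and $\mathbf 1$.

**Lemma 3** Let $n\ge4$, $\Lambda>0$, $\tau\ge1/4$ and $n/\Lambda\le\tau^2$. There are symmetric matrices $0\preceq A_{i,b}\preceq I$, for $1\le i\le n$ and $b\in\{0,1\}$, and a number $\gamma\ge e^{-14\tau}$ such that:

(i) $A_{i,b}$ has a positive diagonal, $A_{i,b}(\xi,\xi')=0$ unless $\xi$ and $\xi'$ agree outside coordinate $i$, and $A_{i,0}+A_{i,1}$ is diagonal;

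(ii) for every $z\in\{0,1\}^n$,
$$\Big(I+\Lambda\sum_{i=1}^nA_{i,z_i}\Big)^{-1}(\mathbf 0,\mathbf 1)=(-1)^{z_1+\dots+z_n}\gamma .$$

**Proof.** See Appendix D. □

Let $\lambda=\kappa-1>0$, let $r\ge1$ be an integer with $2nr\le d$, and take $\Lambda=\lambda r$. Choose $2n$ disjoint groups $E_{i,b}\subseteq\{1,\dots,d\}$ of size $r$. For $z\in\{0,1\}^n$, let $u_z$ be the complement of $\bigcup_iE_{i,z_i}$.

For $a\in\{0,1\}^n\setminus\{\mathbf 0\}$, put $R_j=(\lambda A_{i,a_ib})^{1/2}$ if $j\in E_{i,b}$, and $R_j=0$ if $j$ is in no group. The *system of type $a$* is the Gaussian vector $\mathbf Y=(Y_1,\dots,Y_d)$, with $Y_j\in\mathbb R^{2^n}$, whose density is proportional to
$$\exp\Big(-\frac12\sum_j|y_j|^2-\frac12\Big|\sum_jR_jy_j\Big|^2\Big). \tag{3}$$
Put $W=\sum_jR_jY_j$, $s(\mathbf Y)=\mathrm{sign}\,W(\mathbf 0)$ and $t(\mathbf Y)=\mathrm{sign}\,W(\mathbf 1)$, with $\mathrm{sign}\,0=1$.

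**Lemma 4** Under the assumptions of Lemma 3, $s(\mathbf Y)$ and $t(\mathbf Y)$ are independent fair signs. If $\mathbf Y'$ is a conditionally independent copy of $\mathbf Y$ given $\mathbf Y_{u_z}$, then
$$(-1)^{a\cdot z}\,\mathbb E[s(\mathbf Y)t(\mathbf Y')]\ge2\gamma/\pi .$$

**Proof.** See Appendix E. □

We now superpose systems of all types in one random model. Its index at a hidden subset $u_z$ carries one bit of information. The orthogonality of parities, used as in statistical query lower bounds ([3]), keeps this bit from any small set of runs.

**Theorem 3** Let $\kappa>1$ and $0<\varepsilon\le1/200$, and assume that
$$n:=\Big\lfloor\tfrac12\min\Big\{d,\ \tfrac1{21}\sqrt{(\kappa-1)d}\,\log(1/\varepsilon)\Big\}\Big\rfloor\ge4 .$$
There is a nondegenerate Gaussian $\mathbf X$, with $d$ vector-valued components and $\kappa(\mathbf X)\le\kappa$, that has the following property. Suppose that a procedure satisfies $\mathbb P(|\widehat{dS}_u-dS_u|\le\varepsilon)\ge2/3$ for each $u$ and each $\{-1,1\}$-valued $f$ with $|\mathbb Ef(\mathbf X)|\le1/4$. Then it uses at least $0.16\,(2^n-1)^{1/4}$ runs.

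**Proof.** See Appendix F. □

**Remark 1** The components $X_j$ in Theorem 3 have dimension at least exponential in $n$. The indices and $\kappa(\mathbf X)$ depend only on the $\sigma$-fields $\sigma(X_j)$, so a Borel isomorphism recodes each $X_j$ as a uniform scalar. The theorem therefore also holds for scalar inputs. Their copula has a positive density, but we claim no regularity for it.

### 4.2. Unrestricted dependence

The next bound uses the replicated secret sharing scheme of [12].

**Proposition 1** For $d\ge3$ and $\varepsilon<1/2$, there is a law with finite support for which every $\varepsilon$-accurate procedure uses at least $\binom d{\lfloor d/2\rfloor}$ runs.

**Proof.** See Appendix G. □

## 5. Analytical test cases

In this section, the inputs are scalar with continuous margins. We denote by $\mathcal R$ an invertible correlation matrix and by $\chi$ its condition number. We assume (A1), $0<\varepsilon\le1/2$ and $0<\delta<1$.

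### 5.1. Gaussian copulas

The total dGSI of $\mathbf X_u$ in [17] is the residual index obtained by conditioning on the innovations that generate $\mathbf X_{\sim u}$ from $\mathbf X_u$.

**Corollary 1** If $\mathbf X$ has the Gaussian copula with matrix $\mathcal R$, then $\kappa(\mathbf X)\le\chi$. The first-order and total dGSIs of all subsets can be estimated within $\varepsilon$, with probability at least $1-\delta$, from the number of runs (2) with $\kappa=\chi$.

**Proof.** See Appendix I. □

For example, $\mathcal R_{jl}=\rho^{|j-l|}$ with $0<|\rho|<1$ gives $\chi\le(1+|\rho|)^2/(1-|\rho|)^2$. These inputs form one dependent block, so the method of [17] uses $\binom d{\lfloor d/2\rfloor}$ representations. For fixed $\rho,\beta,\varepsilon$ and $\delta$, Corollary 1 uses $e^{O(\sqrt d)}$ runs.

### 5.2. Student copulas

A Student copula has a random scale shared by all inputs. Conditioning on many inputs nearly determines this scale, and the small subsets can be handled one by one.

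**Corollary 2** Let $d\ge8$, and let $\mathbf X$ have the Student copula with matrix $\mathcal R$ and $\nu>0$ degrees of freedom. If $\nu+|u|>2$, then
$$\kappa_u\le\chi\,\frac{\nu+d-2}{\nu+|u|-2}. \tag{4}$$
All first-order dGSIs can be estimated within $\varepsilon$, with probability at least $1-\delta$, from at most
$$\beta\,(1+\log(1/\delta))\exp\big(Cd^{2/3}(\log d+\sqrt\chi\,\log(1/\varepsilon))\big)$$
runs.

**Proof.** See Appendix J. □

**Remark 2** Theorem 2 also applies to binary inputs with law proportional to $\exp(\frac12x^TJx+h^Tx)$ on $\{-1,1\}^d$, where $0\preceq J\prec I$. Inequality (1) with $u=\emptyset$ and constant $(1-\|J\|)^{-1}$ is proved for every $h$ in [9]. Conditioning preserves this class, so $\kappa(\mathbf X)\le(1-\|J\|)^{-1}$.

## 6. Conclusion

For models of bounded kurtosis, $\kappa\ge2$ and $2^{-d}\le\varepsilon\le1/200$, the worst-case cost of all first-order indices is $(1/\varepsilon)^{\Theta(\sqrt{\kappa d})}$ until it reaches $2^{\Theta(d)}$. Non-adaptive designs attain this order, and adaptive ones cannot improve it.

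The constants in the two exponents are far apart, and Algorithm 1 improves on enumeration only for large $d$. Our lower bound does not cover independent inputs or scalar Gaussian and Student copulas, where adaptivity may help. The innovation-based total dGSIs of [17] are covered only for Gaussian copulas.

## Appendix A Proof of Lemma 1

Given $\mathbf X_u$, the other inputs are Gaussian, and their precision matrix is a principal submatrix of $Q$. It satisfies the same bounds, so it suffices to treat $u=\emptyset$ and a centered $\mathbf X$.

Write $\mathbf X=Q^{-1/2}\mathbf G$ with $\mathbf G$ standard normal. Let $\iota_j$ be the inclusion of the $j$th block, and let $\Pi_j=Q^{1/2}\iota_jQ_{jj}^{-1}\iota_j^TQ^{1/2}$ be the orthogonal projection onto the range of $Q^{1/2}\iota_j$. Then $\mathbf X_{\sim j}$ and $(I-\Pi_j)\mathbf G$ generate the same $\sigma$-field, and $\sum_j\Pi_j\succeq Q/b\succeq(a/b)I$.

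Identify the Wiener chaos of order $l\ge1$ with the symmetric $l$-tensors. There, $P_{\sim j}$ acts as $(I-\Pi_j)^{\otimes l}$ ([14], Chapter 4). Since
$$I-(I-\Pi_j)^{\otimes l}\succeq\Pi_j\otimes I^{\otimes(l-1)},$$
we have $\sum_j(I-P_{\sim j})\succeq(a/b)I$ on every such chaos. This is (1).

## Appendix B Proof of Lemma 2

Put $h=1/(\kappa d)\le1/2$. For $j\notin u$, we have $P_{\sim j}P_u=P_uP_{\sim j}=P_u$. Thus, $G_u$ commutes with $P_u$ and is the identity on its range. Also, $G_u\succeq0$, and (1) gives
$$I-G_u=\frac1d\sum_{j\notin u}(I-P_{\sim j})\succeq h\,(I-P_u).$$
On the kernel of $P_u$, the spectrum of $G_u$ is therefore contained in $[0,1-h]$.

With $T_k$ the Chebyshev polynomial, define
$$q(x)=T_k\Big(\frac{2x}{1-h}-1\Big)\Big/T_k\Big(\frac{1+h}{1-h}\Big).$$
Then $q(1)=1$. The denominator is at least $\frac12\big(\frac{1+\sqrt h}{1-\sqrt h}\big)^k\ge\frac12e^{2k\sqrt h}\ge4/\varepsilon$. Hence $|q|\le\varepsilon/4$ on $[0,1-h]$, which proves the operator bound. All the roots of $q$ are positive, so its coefficients alternate in sign and
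$$\sum_t|c_t|2^{t/2}=|q(-\sqrt2)|\le T_k(1+4\sqrt2)\le(2+8\sqrt2)^k\le14^k .$$

## Appendix C Proof of Theorem 2

The algorithm uses only differences of outputs, so we may assume that $f$ is centered. Put $\eta=\varepsilon/4$. Define $F:\mathbb H\to L^2$ by $Fy=\langle y,f\rangle$, so that $\Sigma=F^*F$ and $\Sigma_u=F^*P_uF$. For every bounded self-adjoint $A$,
$$|F^*AF|_p\le\|A\|\,|\Sigma|_p . \tag{5}$$
This is clear for $p=1$. For $p=2$, it follows from $\|F^*AF\|_F^2=\mathrm{Tr}((AFF^*)^2)\le\|AFF^*\|_F^2$. In particular, all the indices lie in $[0,1]$.

*Bias.* Averaging one weighted step over $(J_s,B_s)$ gives the operator $G_u$. Hence $\mathbb E[w_{u,t}\,g(\mathbf X^{(t)})\mid\mathbf X^{(0)}]=G_u^tg(\mathbf X^{(0)})$. Given all the $(J_s,B_s)$, each $\mathbf X^{(t)}$ has the law of $\mathbf X$. As $\mathbb Ew_{u,t}=1$, we obtain $\mathbb E[w_{u,t}D_t]=\Sigma-F^*G_u^tF$. Since $q(1)=1$,
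$$\mathbb ED'=\Sigma,\qquad\mathbb EZ_u=\Sigma-F^*q(G_u)F .$$
By Lemma 2 and (5), $|\mathbb EZ_u-(\Sigma-\Sigma_u)|_p\le\eta|\Sigma|_p$ when $\kappa_u\le\kappa$.

*Fluctuations.* We have $|y^{\otimes2}|_p=\|y\|^2_{\mathbb H}$. By (A1) and Minkowski's inequality, $\mathbb E|D'|_p^2\le4\beta|\Sigma|_p^2$, and the same bound holds for $D_t$ conditionally on all the $(J_s,B_s)$. Since $\mathbb Ew_{u,t}^2=2^t$, Lemma 2 gives $(\mathbb E|Z_u|_p^2)^{1/2}\le2\sqrt\beta\,14^k|\Sigma|_p$. Thus, each of $D'$, $Z_u$ and $D'-Z_u$ has a second moment at most $16\beta\,196^k|\Sigma|_p^2$.

Both seminorms $|\cdot|_p$ come from inner products. By Chebyshev's inequality, each of the three averages is within $\eta|\Sigma|_p$ of its mean with probability at least $7/8$. Consequently, each ratio in Step 4 has an error at most $3\eta/(1-\eta)\le\varepsilon$ with probability at least $3/4$. By Hoeffding's inequality, its median fails with probability at most $e^{-M/8}\le\delta2^{-d-1}$. A union bound proves the accuracy statement.

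The number of runs is $Mm(k+2)$. The bound $(k+2)196^k\le3e^{6k}\le3e^6(8/\varepsilon)^{3\sqrt{\kappa d}}$ gives (2).

For (ii), replace $Z_u$ by $\frac12(f(\mathbf X^{(0)})-f(\mathbf X^u))^{\otimes2}$, where $\mathbf X^u$ is a conditionally independent copy of $\mathbf X^{(0)}$ given $\mathbf X^{(0)}_u$. Its mean is $\Sigma-\Sigma_u$, and its second moment is at most $4\beta|\Sigma|_p^2$. The same argument applies with $k=0$ in the definition of $m$.

## Appendix D Proof of Lemma 3

*Construction.* Put $m_0=m_n=1$ and $m_t=(t(n-t))^{-1/2}$ for $0<t<n$. For $0\le t<n$, define positive numbers by
$$g_t=\frac{\sqrt{(t+1)(n-t)}}n,\qquad\alpha_t^2=\frac{g_t}{(n-t)m_t},\qquad\tilde\alpha_t^2=\frac{g_t}{(t+1)m_{t+1}} .$$
We have $\alpha_t^2=\sqrt{t(t+1)}/n$ for $t>0$, and $\alpha_0^2=n^{-3/2}$. As $n\ge4$, it follows that $\alpha_t^2\le(t+\frac12)/n$ in all cases. Since $\tilde\alpha_t=\alpha_{n-1-t}$, we get $\alpha_t^2+\tilde\alpha_t^2\le1$.

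Let $\delta_\xi$ be the coordinate vectors, let $|\xi|$ be the number of ones in $\xi$, and let $\xi^i$ be $\xi$ with coordinate $i$ flipped. Define
$$A_{i,b}=\sum_{\xi:\,\xi_i=0}\big(\alpha_{|\xi|}\delta_\xi-(-1)^b\tilde\alpha_{|\xi|}\delta_{\xi^i}\big)^{\otimes2}.$$
The vectors in this sum have disjoint supports and norms at most one. Hence $0\preceq A_{i,b}\preceq I$, and (i) holds.

If $U_z$ is diagonal with entries $(-1)^{z\cdot\xi}$, then $A_{i,z_i}=U_zA_{i,0}U_z$. So (ii) holds with $\gamma=(I+\Lambda H)^{-1}(\mathbf 0,\mathbf 1)$, where $H=\sum_iA_{i,0}$. It remains to bound $\gamma$ from below.

*Reduction to one dimension.* The matrix $H$ commutes with permutations of the coordinates. It therefore preserves the vectors that depend only on $|\xi|$, which include $\delta_{\mathbf 0}$ and $\delta_{\mathbf 1}$. Write such a vector as $\phi(\xi)=\binom nt^{-1/2}m_t^{1/2}x_t$ with $t=|\xi|$. There are $\binom nt(n-t)=\binom n{t+1}(t+1)$ edges between the levels $t$ and $t+1$, so
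$$\langle\phi,(I+\Lambda H)\phi\rangle=\sum_{t=0}^nm_tx_t^2+\Lambda\sum_{t=0}^{n-1}g_t(x_{t+1}-x_t)^2 .$$
Define a positive sequence by
$$x_0=1,\qquad y_t=\sum_{s\le t}m_sx_s,\qquad x_{t+1}=x_t+\frac{y_t}{\Lambda g_t}.$$
For any other sequence $x'$, summation by parts gives
$$\sum_tm_tx_tx'_t+\Lambda\sum_tg_t(x_{t+1}-x_t)(x'_{t+1}-x'_t)=y_nx'_n .$$
Thus, $(I+\Lambda H)\phi=y_n\delta_{\mathbf 1}$. As $\phi(\mathbf 0)=1$, we have $\gamma=1/y_n$.

*Growth of the solution.* Put $\Phi_t=x_t+\tau y_t$, so that $\Phi_0=1+\tau$. The recursion gives
$$\Phi_{t+1}\le(1+\tau m_{t+1})(x_{t+1}+\tau y_t)\le(1+\tau m_{t+1})\Big(1+\frac1{\tau\Lambda g_t}\Big)\Phi_t .$$
By convexity, $\sum_{0<t<n}(t(n-t))^{-1/2}\le\int_0^n(s(n-s))^{-1/2}ds=\pi$. The same bound with $n+1$ in place of $n$ gives $\sum_t1/g_t\le\pi n$. Therefore,
$$y_n\le\frac{(1+\tau)^2}\tau\exp\Big(\pi\tau+\frac{\pi n}{\tau\Lambda}\Big)\le(\tau+6)e^{2\pi\tau}\le e^{14\tau},$$
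where we used $n/\Lambda\le\tau^2$ and $\tau\ge1/4$.

## Appendix E Proof of Lemma 4

For a subset $v$, let $R_v$ be the row of blocks $(R_j,\,j\in v)$ and put $H_v=R_vR_v^T$. Given $\mathbf Y_{\sim v}$, the precision matrix of $\mathbf Y_v$ is $I+R_v^TR_v$. The conditional covariance of $W$ is thus
$$R_v(I+R_v^TR_v)^{-1}R_v^T=I-(I+H_v)^{-1}.$$
In particular, $\mathbb V[W]=I-(I+H)^{-1}$, where $H=\Lambda\sum_i(A_{i,0}+A_{i,a_i})$. Since $H$ has a positive diagonal, the variances of $W(\mathbf 0)$ and $W(\mathbf 1)$ lie in $(0,1)$.

Choose $i$ with $a_i=1$. By Lemma 3 (i), $H$ has no nonzero entry between points that differ in coordinate $i$. The same is true of $(I+H)^{-1}$, so $W(\mathbf 0)$ and $W(\mathbf 1)$ are independent.

Let $v$ be the complement of $u_z$, so that $H_v=\Lambda\sum_iA_{i,a_iz_i}$. Let $W'$ be computed from $\mathbf Y'$. The pair $(W,W')$ is Gaussian with cross-covariance
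$$\mathbb V[\mathbb E[W\mid\mathbf Y_{u_z}]]=(I+H_v)^{-1}-(I+H)^{-1}.$$
By Lemma 3 (ii), its $(\mathbf 0,\mathbf 1)$ entry is $(-1)^{a\cdot z}\gamma$. The corresponding correlation has the same sign and an absolute value at least $\gamma$. The result follows from Sheppard's formula: the signs of two centered, jointly Gaussian variables with correlation $\rho$ have expected product $\frac2\pi\arcsin\rho$.

## Appendix F Proof of Theorem 3

**Step 1: the inputs.** Take $\tau=\log(1/\varepsilon)/21\ge1/4$ and $r=\lfloor d/(2n)\rfloor\ge d/(4n)$. Then $n/\Lambda\le4n^2/(\lambda d)\le\tau^2$. Lemma 3 applies and gives $\gamma\ge\varepsilon^{2/3}\ge5\varepsilon$.

Take $L$ independent systems of each type $a\ne\mathbf 0$, indexed by $(a,l)$, where $L$ is chosen in Step 3. Let $X_j$ collect their $j$th components. By (3), the precision matrix of $\mathbf X$ satisfies $Q\succeq I$ and $Q_{jj}\preceq(1+\lambda)I$. Lemma 1 gives $\kappa(\mathbf X)\le\kappa$.

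**Step 2: the random models.** Put $M=(2^n-1)L$. Let $\omega(\mathbf x)=(s_{al},t_{al})_{a,l}\in\Omega=\{-1,1\}^{2M}$ list the two signs of every system. Define kernels on $\Omega$ by
$$K_0(\omega,\omega')=\frac1{3M}\sum_{a,l}(s_{al}s'_{al}+t_{al}t'_{al})+\frac13\mathbb 1\{\omega=\omega'\},$$
$$\Delta_z(\omega,\omega')=\frac1{3M}\sum_{a,l}(-1)^{a\cdot z}(s_{al}t'_{al}+t_{al}s'_{al}).$$
For $\sigma\in\{-1,1\}$, let $K_{z,\sigma}=K_0+\sigma\Delta_z$. This kernel is $I/3$ plus the Gram kernel of the features $(s_{al}+\sigma(-1)^{a\cdot z}t_{al})/\sqrt{3M}$. Hence $K_{z,\sigma}\succeq I/3$, and clearly $K_0\succeq I/3$.

For fixed $\omega,\omega'$, the function $z\mapsto\Delta_z(\omega,\omega')$ is a sum of $2^n-1$ distinct characters, with coefficients at most $2/(3(2^n-1))$ in absolute value. By Parseval's identity, for uniform $z$,
$$\mathbb E_z\,\Delta_z(\omega,\omega')^2\le\frac4{9(2^n-1)} . \tag{6}$$

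Draw $(z,\sigma)$ uniformly, and then a centered Gaussian field $\Psi$ on $\Omega$ with covariance $K_{z,\sigma}$. The model is $f(\mathbf x)=\mathrm{sign}\,\Psi(\omega(\mathbf x))$. It is deterministic once $\Psi$ has been drawn.

**Step 3: the index of $u_z$ reveals $\sigma$.** Fix $(z,\sigma)$ and let $L\to\infty$. Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathbf X_{u_z}$, and let $(\tilde{\mathbf X},\tilde{\mathbf X}')$ be an independent copy of $(\mathbf X,\mathbf X')$. For each type, the $L$ systems and their copies are independent and identically distributed. The event that $\omega$ agrees at two of the four points is an intersection of $L$ independent events of equal probability, so its indicator converges in probability to a constant. This constant is zero for two independent points.

By the law of large numbers and Lemma 4, the $4\times4$ matrix of $K_{z,\sigma}$ at these points converges in probability to a block-diagonal matrix with two blocks
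$$\begin{pmatrix}1&\rho_{z,\sigma}\\\rho_{z,\sigma}&1\end{pmatrix},\qquad\rho_{z,\sigma}=b_z+\sigma e_z,\qquad e_z\ge\frac{4\gamma}{3\pi}.$$
Here $b_z$ is the limit of $K_0$ and $e_z$ is the limit of $\Delta_z$, so neither depends on $\sigma$.

Expected products of signs of centered Gaussian variables are continuous in the covariance matrix wherever its diagonal is positive. Put $\theta_{z,\sigma}=\frac2\pi\arcsin\rho_{z,\sigma}$. With respect to $\Psi$, the random variable $\mathbb E[f(\mathbf X)f(\mathbf X')\mid\Psi]$ therefore has mean tending to $\theta_{z,\sigma}$ and second moment tending to $\theta_{z,\sigma}^2$. Likewise, $\mathbb E[f(\mathbf X)\mid\Psi]$ has second moment tending to zero. For a given model,
$$dS_{u_z}=\frac{\mathbb E[f(\mathbf X)f(\mathbf X')]-(\mathbb Ef(\mathbf X))^2}{1-(\mathbb Ef(\mathbf X))^2},$$
so $dS_{u_z}\to\theta_{z,\sigma}$ in probability. Since $\arcsin'\ge1$,
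$$\theta_{z,1}-\theta_{z,-1}\ge\frac{16\gamma}{3\pi^2}>\frac\gamma2\ge\frac{5\varepsilon}2 .$$

Fix $L$ so large that, for every $(z,\sigma)$, both $|\mathbb Ef(\mathbf X)|\le1/4$ and $|dS_{u_z}-\theta_{z,\sigma}|\le\varepsilon/4$ hold with probability at least $0.99$. Run a procedure as in the theorem, reveal $z$ afterwards, and guess the sign whose value $\theta_{z,\pm1}$ is nearer to $\widehat{dS}_{u_z}$. This guess equals $\sigma$ with probability at least $0.99\cdot2/3=0.66$.

**Step 4: few runs do not reveal $\sigma$.** Suppose that the procedure uses $N\le2^n$ runs, as otherwise there is nothing to prove. Fix its internal randomness. We give it $\Psi(\omega(\mathbf x))$ in place of $f(\mathbf x)$, which can only help. After removing repetitions and padding, it queries exactly $N$ distinct points of $\Omega$.

For $y\in\mathbb R^N$, let $\omega_1,\dots,\omega_N$ be the points selected when the answers are $y$. The point $\omega_i$ depends only on $y_1,\dots,y_{i-1}$. For a kernel $K$, put $K[y]=(K(\omega_i,\omega_j))_{i,j\le N}$.

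Suppose that the field has covariance $K$. Multiplying the successive conditional densities shows that the answers have, at $y$, the density of $\mathcal N(0,K[y])$ evaluated at $y$. The successive standardized prediction errors are independent standard normal variables, and their squares sum to $y^TK[y]^{-1}y$. This quadratic form therefore has mean $N$.

Let $\mathsf P_0$ and $\mathsf P_{z,\sigma}$ be the laws of the answers for the kernels $K_0$ and $K_{z,\sigma}$. Put $\zeta_z(y)=\|\Delta_z[y]\|_F$. Both $K_0[y]$ and $K_{z,\sigma}[y]$ dominate $I/3$, so each is at most $1+3\zeta_z(y)$ times the other in the Loewner order. Consequently,
$$\log\frac{d\mathsf P_0}{d\mathsf P_{z,\sigma}}(y)=\frac12\log\frac{\det K_{z,\sigma}[y]}{\det K_0[y]}+\frac12y^T\big(K_{z,\sigma}[y]^{-1}-K_0[y]^{-1}\big)y\le\frac32\,\zeta_z(y)\big(N+y^TK_0[y]^{-1}y\big).$$
For fixed $y$, the points $\omega_i$ do not depend on $z$. Hence (6) gives $\mathbb E_z\zeta_z(y)\le\frac23N(2^n-1)^{-1/2}$. Integrating with respect to $\mathsf P_0$, we obtain
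$$\mathbb E_{z,\sigma}\,\mathrm{KL}(\mathsf P_0\,\|\,\mathsf P_{z,\sigma})\le2N^2(2^n-1)^{-1/2}.$$
By the inequalities of Pinsker and Jensen, the mean total variation distance between $\mathsf P_0$ and $\mathsf P_{z,\sigma}$ is at most $N(2^n-1)^{-1/4}$. Any guess of $\sigma$ based on $z$ and the answers thus succeeds with probability at most
$$\frac12+\frac12\,\mathbb E_z\,\mathrm{TV}(\mathsf P_{z,1},\mathsf P_{z,-1})\le\frac12+N(2^n-1)^{-1/4}.$$
The bound persists after averaging over the internal randomness. Comparison with Step 3 gives $N\ge0.16\,(2^n-1)^{1/4}$.

## Appendix G Proof of Proposition 1

Let $\mathcal U$ be the family of subsets of size $\lfloor d/2\rfloor$, and put $R=|\mathcal U|\ge3$. Take independent fair signs $(e_w,\,w\in\mathcal U)$ and set $X_j=(e_w:\ j\notin w)$. For $u\in\mathcal U$, the vector $\mathbf X_u$ consists exactly of the signs $e_w$ with $w\ne u$.

For a nonempty $\mathcal A\subseteq\mathcal U$, let $f_{\mathcal A}=\prod_{w\in\mathcal A}e_w$, where each $e_w$ is read from a fixed input containing it. This model is $\{-1,1\}$-valued and centered, and $dS_u=\mathbb 1\{u\notin\mathcal A\}$ for $u\in\mathcal U$.

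Each run returns one bit. With its randomness fixed, a procedure with $N$ runs has at most $2^N$ outputs, and each output is accurate for at most one $\mathcal A$. If $N\le R-1$, its average success probability is at most $2^{R-1}/(2^R-1)<2/3$.

## Appendix H Proof of Theorem 1

The upper bounds follow from Theorem 2 with $\delta=1/3$. The lower bound in (ii) is Proposition 1.

For the lower bound in (i), put $\ell=\min\{d,\sqrt{(\kappa-1)d}\log(1/\varepsilon)\}$. The integer $n$ of Theorem 3 satisfies $n>\ell/42-1$. If $n<4$, then $\ell<168$ and the bound is trivial. Otherwise, Theorem 3 applies, because its models have kurtosis at most $19/15\le\beta$. It gives
$$N(d,\kappa,\varepsilon)\ge0.16\cdot2^{(n-1)/4}\ge0.16\cdot2^{\ell/168-1/2}\ge e^{\ell/250}/10 .$$

For the last assertion of (i), note that $\kappa-1\ge\kappa/2$ and $N(d,\kappa,\varepsilon)\ge2$. Also, both $\log d$ and $\log(1/\varepsilon)$ are at most $\min\{d,\sqrt{\kappa d}\log(1/\varepsilon)\}$.

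## Appendix I Proof of Corollary 1

Let $\mathbf G\sim\mathcal N(0,\mathcal R)$ be the normal scores of $\mathbf X$, and put $Q=\mathcal R^{-1}$. The variables $G_j$ and $X_j$ generate the same $\sigma$-field up to null sets. Lemma 1 gives $\kappa(\mathbf X)\le\chi$, and Theorem 2 gives the first-order indices.

Put $\mathbf Y=Q\mathbf G$ and let $v$ be the complement of $u$. In any order, the innovations that generate $\mathbf X_v$ from $\mathbf X_u$ carry the same information as
$$\mathbf G_v-\mathbb E[\mathbf G_v\mid\mathbf G_u]=Q_{vv}^{-1}\mathbf Y_v .$$
The total dGSI of $\mathbf X_u$ is therefore the residual index of $\mathbf Y_v$, with the model regarded as a function of $\mathbf Y$. The precision matrix of $\mathbf Y$ is $\mathcal R$, so $\kappa(\mathbf Y)\le\chi$ by Lemma 1. Apply Theorem 2 to both $\mathbf X$ and $\mathbf Y$, with $\delta/2$ in place of $\delta$.

## Appendix J Proof of Corollary 2

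We may assume that $\mathbf X$ is multivariate Student and that the complement $v$ of $u$ is nonempty. Put $Q=\mathcal R^{-1}$, $a=(\nu+|u|)/2>1$ and $b=|v|/2$. Up to a shift and a scalar factor, the law of $\mathbf X_v$ given $\mathbf X_u$ is that of $\mathbf T=\mathbf G/\sqrt V$ ([15]). Here $\mathbf G\sim\mathcal N(0,Q_{vv}^{-1})$ and $V\sim\mathrm{Gamma}(a)$ are independent.

We first bound the maximal correlation of $\mathbf T$ and $V$ by a standard coupling argument ([5]). Put $\Gamma=\frac12\mathbf G^TQ_{vv}\mathbf G\sim\mathrm{Gamma}(b)$. The vector $\mathbf T$ carries the same information as $\Gamma/V$ and the direction of $\mathbf G$. Thus, $V+\Gamma\sim\mathrm{Gamma}(a+b)$ is independent of $\mathbf T$.

Let $\mathcal K$ be the positive self-adjoint Markov operator that draws $\mathbf T$ given $V$ and then redraws $V$ given $\mathbf T$. In the variable $w=1/V$, it is the random map $w\mapsto(1+\Gamma w)/S$, with $S\sim\mathrm{Gamma}(a+b)$ independent of $\Gamma$. It multiplies Lipschitz constants by at most $\theta=\mathbb E[\Gamma/S]=b/(a+b-1)$.

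As $\mathbb E[1/V]<\infty$, every bounded, centered, Lipschitz function $\phi$ of $w$ satisfies $\langle\phi,\mathcal K^t\phi\rangle=O(\theta^t)$. Its spectral measure is therefore supported in $[0,\theta]$. By density, $\mathcal K$ has norm at most $\theta$ on centered functions. Taking adjoints gives $\mathbb V[\mathbb E[g(\mathbf T)\mid V]]\le\theta\,\mathbb V[g(\mathbf T)]$.

Applying Lemma 1 conditionally on $V$, we obtain
$$(1-\theta)\,\mathbb V[g]\le\mathbb E\,\mathbb V[g\mid V]\le\chi\sum_{j\in v}\mathbb E\,\mathbb V[g\mid\mathbf T_{\sim j},V]\le\chi\sum_{j\in v}\mathbb E\,\mathbb V[g\mid\mathbf T_{\sim j}].$$
Since $1-\theta=(\nu+|u|-2)/(\nu+d-2)$, this proves (4).

If $|u|\ge d^{2/3}\ge4$, then (4) gives $\kappa_u\le2\chi d^{1/3}$. Apply Theorem 2 (i) to these subsets, and Theorem 2 (ii) to the at most $(d+1)^{d^{2/3}}$ others, each with $\delta/2$ in place of $\delta$.

## References

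[1] Amit, Y. (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics* **24** 122-140.

[2] Arad, I., Kitaev, A., Landau, Z. and Vazirani, U. (2013). An area law and sub-exponential algorithm for 1D systems. arXiv:1301.1162.

[3] Blum, A., Furst, M., Jackson, J., Kearns, M., Mansour, Y. and Rudich, S. (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *Proc. 26th ACM STOC*.

[4] Broto, B., Bachoc, F. and Depecker, M. (2020). Variance reduction for estimation of Shapley effects and adaptation to unknown input distribution. *SIAM/ASA J. Uncertain. Quantif.* **8** 693-716.

[5] Chen, M.-F. (1998). Trilogy of couplings and general formulas for lower bound of spectral gap. In *Probability Towards 2000*. Springer.

[6] Chen, X. and Patel, S. (2023). New lower bounds for adaptive tolerant junta testing. arXiv:2304.10647.

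[7] Chen, X., Patel, S. and Servedio, R. A. (2025). A mysterious connection between tolerant junta testing and agnostically learning conjunctions. arXiv:2504.16065.

[8] Chen, Z., Liu, K. and Vigoda, E. (2020). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. arXiv:2011.02075.

[9] Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* **182** 1035-1051.

[10] Galicza, P. and Pete, G. (2024). Sparse reconstruction in spin systems II: Ising and other factor of IID measures. arXiv:2406.09232.

[11] Hirono, M. and Goda, T. (2026). Coupled unbiased MCMC for estimating Shapley effects under dependent inputs. arXiv:2610.36690.

[12] Ito, M., Saito, A. and Nishizeki, T. (1987). Secret sharing scheme realizing general access structure. *Proc. IEEE Globecom*.

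[13] Iyer, V., Tal, A. and Whitmeyer, M. (2021). Junta distance approximation with sub-exponential queries. arXiv:2106.00287.

[14] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[15] Kotz, S. and Nadarajah, S. (2004). *Multivariate t Distributions and Their Applications*. Cambridge University Press.

[16] Kucherenko, S., Tarantola, S. and Annoni, P. (2012). Estimation of global sensitivity indices for models with dependent variables. *Computer Physics Communications* **183** 937-946.

[17] Lamboni, M. (2021). On dependent generalized sensitivity indices and asymptotic distributions. Revised as: On dependency models and dependent generalized sensitivity indices. arXiv:2104.12938.

[18] Lamboni, M. and Kucherenko, S. (2021). Multivariate sensitivity analysis and derivative-based global sensitivity measures with dependent variables. *Reliability Engineering & System Safety* **212** 107519.

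[19] Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. *Combinatorica* **10** 349-365.

[20] Mara, T. A., Tarantola, S. and Annoni, P. (2015). Non-parametric methods for global sensitivity analysis of model output with dependent inputs. *Environmental Modelling & Software* **72** 173-183.

[21] Nadimpalli, S. and Patel, S. (2024). Optimal non-adaptive tolerant junta testing via local estimators. arXiv:2404.13502.

[22] Reichardt, B. W. (2009). Span programs and quantum query complexity. *Proc. 50th IEEE FOCS*.

[23] Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. Roy. Statist. Soc. B* **59** 291-317.

[24] Song, E., Nelson, B. L. and Staum, J. (2016). Shapley effects for global sensitivity analysis: theory and computation. *SIAM/ASA J. Uncertain. Quantif.* **4** 1060-1083.
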